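# Group secret key capacity of state-dependent Gaussian broadcast channels: a half-bit approximation and a dependence on group size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of $m$ trusted terminals wants to agree on a secret key. One of them transmits over a Gaussian broadcast channel, and public discussion is free. The gains are constant over blocks of $L$ real symbols and i.i.d. across blocks and receivers, the eavesdropper included. Jafari Siavoshani, Mishra, Fragouli and Diggavi bounded the key capacity by the two-terminal capacity $U$ and matched this bound in the degrees of freedom sense. We show that the capacity is within half a bit per real symbol of $U$ for every $m$, every $L$, every power, and every gain law with a finite logarithmic moment. We also show that $U$ itself is not achievable in general. For $m\ge4$ and sufficiently large $L$, the capacity is strictly below $U$ whenever the gain law has unbounded support, as in Rayleigh fading. For $m\ge4$, large $L$ and at least three states, it also stays a positive constant below $U$ in the high-SNR, high-dynamic range limit. If the gain exponents have no atoms, the gap instead vanishes in that limit for every fixed $m$.

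**Keywords:** secret key agreement, multi-terminal secrecy, fading broadcast channel, public discussion, auxiliary receiver.

## I. Introduction

We study how fast $m\ge2$ honest terminals can generate a key that is hidden from a passive eavesdropper, Eve. One terminal, Alice, transmits over a state-dependent Gaussian broadcast channel. All terminals may also use a public channel that Eve hears.

This problem was posed in [1]. For its linear deterministic counterpart, [1] proves that a whole group can achieve the key rate of a single pair. For the Gaussian channel, [1, Theorem 2] gives the two-terminal capacity $U$ as an upper bound, and a lower bound in the form of a non-convex power allocation problem. When the gains are distinct positive powers of a parameter $Q\to\infty$, these bounds agree up to $o(\log Q)$. This leaves open how large the true gap is, and whether the group size matters at all.

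We show that the price of serving a group is always less than half a bit, and that it can be strictly positive. The loss arises in blocks where two receivers have comparable gains and a third has a much larger one.

### A. Related Work

Key agreement by public discussion goes back to Maurer [3] and to Ahlswede and Csiszár [4]. The two-terminal capacity of fast-fading Gaussian channels was found by Wong, Bloch and Shea [5], and layered codes for two terminals were studied in [13]. The upper bound of [1] comes from the multi-terminal results of Csiszár and Narayan [6], by letting the terminals use Eve's observation. We know of no earlier bound below $U$ for this model.

Our converse builds on the auxiliary receivers of Gohari and Anantharam [7], developed further in [8], [9]. Any bound that also holds for Alice and a single receiver is at least $U$, so we combine several auxiliary receivers with three honest ones. Probing the dependence between two variables with an artificial Gaussian observation is an idea of Ozarow [10]. We compare receivers through Costa's entropy power inequality [11], a vector form of which was applied to secrecy in [12].

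Our coding schemes apply privacy amplification before reconciliation, as the erasure protocol of [2], [1] does. Quantizing at the noise level to obtain a constant gap is familiar from [14].

The contributions are as follows.

- We give a new upper bound for $m\ge4$, valid for all interactive protocols with adaptive inputs. For large $L$ it is below $U$ for the gain laws described in the abstract.
- We give an achievable rate above $U-\frac12$. It is never below the rate of [1] and needs no power allocation.
- We give a second achievable rate, which approaches $U$ for fixed $m$ when receivers rarely have comparable gains.

Section II fixes the model and Section III states the results. Sections IV and V prove the upper and lower bounds. Section VI evaluates them, and Section VII lists open questions.

## II. Notation and Problem Statement

Logarithms are in base two, and $[i:j]=\{i,\dots,j\}$.

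### A. State-Dependent Gaussian Broadcast Channel

In block $t$, Alice (terminal $0$) sends $X_t\in\mathbb R^L$. Receiver $i\in\{1,\dots,m-1,\mathsf E\}$ observes
$$Y_{i,t}=\big(G_{i,t},\ \sqrt{G_{i,t}}\,X_t+N_{i,t}\big).$$
The noises are $\mathcal N(0,I_L)$. The gains have a common law $\nu$ on $[0,\infty)$ with $\mathbb E\log(1+G)<\infty$. All noises and gains are independent. In [1], $\nu$ puts masses $\delta_0,\dots,\delta_s$ on gains $h_0<\dots<h_s$, and $L$ is assumed large.

The power constraint is $\sum_{t=1}^n\mathbb E\|X_t\|^2\le nLP$, with $P>0$. Our schemes meet the constraint $\mathbb E\|X_t\|^2\le LP$ in each block.

### B. Problem Statement

The terminals have independent private randomness and may discuss interactively after each block. Alice's input is a function of her randomness and the past discussion. Let $F$ be the full transcript.

After $n$ blocks, terminal $i$ outputs a key $K_i$. As usual, the key alphabet has size $2^{O(n)}$. A rate $R$ is achievable if
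$$\mathbb P[K_i\ne K_0]\to0\ \text{ for all } i,\qquad I(K_0;Y_{\mathsf E}^n,F)\to0,\qquad \liminf_n \frac{H(K_0)}{nL}\ge R .$$
The supremum of achievable rates is $C_m$. It is measured per real symbol, so the quantity $C_s^{\mathsf{gaus}}$ of [1] equals $LC_m$.

Let $G,G'$ be independent with law $\nu$, and put
$$\ell(x)=\tfrac12\log(1+xP),\qquad D(x)=\frac{P}{1+xP},\qquad U=\mathbb E\big[\ell(G+G')-\ell(G')\big].$$
The upper bound of [1] reads $C_m\le U$.

### C. Observation Processes

For $X\in\mathbb R^L$, let $O(g)=gX+\beta(g)$, $g\ge0$, where $\beta$ is an independent standard Brownian motion in $\mathbb R^L$. Then $O(g)$ is equivalent to a channel output of gain $g$. For $g\le g'$, it is a degraded version of $O(g')$. The increment $O(g')-O(g)$ is an observation of gain $g'-g$ with fresh noise.

## III. Main Results

Let $\mathcal A,\mathcal B,\mathcal C$ be sets of positive $\nu$-measure such that $0<a<b$ for all $a\in\mathcal A$, $b\in\mathcal B$. Draw independently
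$$a,a_1,a_2\sim\nu(\cdot|\mathcal A),\qquad b\sim\nu(\cdot|\mathcal B),\qquad c\sim\nu(\cdot|\mathcal C).$$
Define a gain $e\in(a,b)$ by $2D(e)=D(a)+D(b)$, and set
$$\Psi(x)=\ell(x+e)-\tfrac12\ell(x+a)-\tfrac12\ell(x+b),\qquad \eta=\ell(b+c)-\ell(a+c),$$
$$\Xi=\mathbb E\big[\Psi(0)+\Psi(a_1+a_2)-\Psi(a_1)-\Psi(a_2)-\eta\big],$$
$$p=2\,\nu(\mathcal A)^2\,\nu(\mathcal C)\min\{\nu(\mathcal A),\nu(\mathcal B)\}.$$

**Theorem 1.** For $m\ge4$, every $L$, and every such choice of $\mathcal A,\mathcal B,\mathcal C$,
$$C_m\le U-\frac p4\,\Xi+\frac3L .$$

For the lower bounds, let $G_1,\dots,G_{m-1}$ be i.i.d. with law $\nu$, and define
$$r(h,w)=\ell(h)-\ell(h+w)+\mathbb E\big[\ell(G'+w)-\ell(G')\big],\qquad \Sigma=\sum_{i=1}^{m-1}G_i\,\mathbf 1\{G_i\le G_1\}.$$

**Theorem 2.** For every $m\ge2$ and $L\ge1$,
$$U\ \ge\ C_m\ \ge\ \mathbb E\Big[\sup_{w\ge0}r(G,w)\Big]\ \ge\ U-\mathbb E\big[\ell(2G)-\ell(G)\big]\ >\ U-\tfrac12 .\tag{1}$$
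Moreover,
$$C_m\ge U-\mathbb E\big[\ell(\Sigma)-\ell(G_1)\big].\tag{2}$$

For $m=2$, (2) recovers the known equality $C_2=U$. Parts (a) and (b) of the next theorem therefore show that the capacity depends on the group size.

**Theorem 3.** Fix $P>0$.

(a) If $\nu$ has unbounded support, there is $\epsilon_0=\epsilon_0(\nu,P)>0$ such that $C_m\le U-\epsilon_0+3/L$ for all $m\ge4$ and all $L$.

(b) Let $h_i=Q^{\gamma_i}$ have fixed probabilities $\delta_i>0$, where $0<\gamma_0<\dots<\gamma_s$ and $s\ge2$. For $m\ge4$,
$$\liminf_{Q\to\infty}\,(U-C_m)\ \ge\ \frac{\delta_0^2\,\delta_2\min\{\delta_0,\delta_1\}}{8}\log\frac{256}{243}-\frac3L .$$

(c) Let $G=Q^\gamma$, where $\gamma$ is an integrable random variable without atoms. For every fixed $m$, we have $U-C_m\to0$ as $Q\to\infty$, uniformly in $L$.

## IV. Upper Bound for the Key Generation Capacity

In certain blocks we replace Eve's random gain, $a$ or $b$, by the intermediate gain $e$. This can reduce the conditional dependence between receivers 1 and 2, which tightens a bound involving both of them. The replacement has a cost that depends on what the discussion reveals about the input. Receiver 3 limits this cost, because such revelations reduce its own key rate.

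### A. A Gaussian Inequality

We use Costa's theorem [11]: if $X\in\mathbb R^L$ has a finite second moment and $N\sim\mathcal N(0,I_L)$ is independent of it, then
$$\mathcal P(\tau)=2^{2h(X+\sqrt\tau N)/L}$$
is concave in $\tau>0$. Here $h(\cdot)$ is differential entropy.

**Lemma 1.** Let $(X,V)$ be independent of $\beta$, with $\mathbb E\|X\|^2<\infty$. Suppose $X$ can be estimated from $V$ with mean squared error at most $LD(x)$, where $x\ge0$.

(a) For $0\le g\le g'$,
$$I(X;O(g')\,|\,O(g),V)\le L\big[\ell(x+g')-\ell(x+g)\big].$$

(b) For fixed $0<a<b$, with $e$ and $\Psi$ as in Section III,
$$I(X;O(e)|V)-\tfrac12I(X;O(a)|V)-\tfrac12I(X;O(b)|V)\ge L\Psi(x).$$

*Proof.* (a) A linear combination of the estimate and $O(g)$ has error at most $LD(x)/(1+gD(x))=LD(x+g)$. The Gaussian maximum entropy bound, applied to the increment $O(g')-O(g)$, then gives $\frac L2\log(1+(g'-g)D(x+g))$. This equals the stated bound.

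(b) Put $\psi(g)=2^{2I(X;O(g)|V)/L}$. If $V$ is constant, $\psi(g)$ is a constant multiple of $g\mathcal P(1/g)$, and so is concave. In general $\psi$ is the geometric mean over $V$ of such functions. Geometric means are superadditive, so $\psi$ is again concave.

The definition of $e$ gives $e=\mu b+(1-\mu)a$, with $\mu=(1+aP)/(2+aP+bP)$. Let $\rho=\psi(b)/\psi(a)$. The left side of (b) equals
$$\frac L2\log\frac{\psi(e)}{\sqrt{\psi(a)\psi(b)}}\ \ge\ \frac L2\log\Big(\mu\sqrt\rho+\frac{1-\mu}{\sqrt\rho}\Big).$$
The last expression is decreasing in $\rho$ for $\rho\le(1-\mu)/\mu$. By (a),
$$\rho\le\rho_x:=\frac{1+(x+b)P}{1+(x+a)P}\le\frac{1+bP}{1+aP}=\frac{1-\mu}\mu .$$
Its value at $\rho_x$ is $L\Psi(x)$. ∎

### B. Auxiliary Receivers

Fix a sequence of protocols achieving a rate $R$. Write $K=K_0$ and $X=X^n$. Let $A$ be Alice's randomness, and let $B_i$ consist of the randomness and channel outputs of terminal $i$. Then $X$ and $K$ are functions of $(A,F)$, and $K_i$ is a function of $(B_i,F)$.

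Put $q=2\min\{\nu(\mathcal A),\nu(\mathcal B)\}$. Since $\mathcal A$ and $\mathcal B$ are disjoint, there is a law $\nu'$ with
$$\nu=\tfrac q2\nu(\cdot|\mathcal A)+\tfrac q2\nu(\cdot|\mathcal B)+(1-q)\nu'.$$
We may therefore generate Eve's gain in block $t$ as follows. With probability $1-q$, draw it from $\nu'$. Otherwise draw $a_t\sim\nu(\cdot|\mathcal A)$ and $b_t\sim\nu(\cdot|\mathcal B)$ independently, and let a fair coin select one of them.

The *marks* of block $t$ are the indicators of the events
$$G_{1,t}\in\mathcal A,\qquad G_{2,t}\in\mathcal A,\qquad G_{3,t}\in\mathcal C.$$
The block is *active* if a coin is used and all three marks equal one. This has probability $p$.

Let $\Omega_t$ collect the marks and all draws used to generate Eve's gain, and write $\Omega=\Omega^n$. The variable $\Omega_t$ is independent of the past and of $X_t$. Given $\Omega_t$, the honest receivers' gains remain independent.

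Let $O_t$ be the observation process of $X_t$, with independent Brownian motions in different blocks. We represent Eve's output by $Z_t=O_t(G_{\mathsf E,t})$. Three auxiliary receivers agree with $Z$ in inactive blocks. In active blocks they observe
$$Z^-_t=O_t(a_t),\qquad T_t=O_t(e_t),\qquad Z^+_t=O_t(b_t),$$
where $2D(e_t)=D(a_t)+D(b_t)$. Given $(X,\Omega)$, all these observations are independent of the terminals' data.

A bar over $I$ or $H$ means that we also condition on $(F,\Omega)$ and divide by $nL$. Put $\kappa=\bar H(K|Z)$. The marks have at most $3n$ bits, and the rest of $\Omega$ tells Eve nothing further about $K$. Hence
$$\kappa\ge R-3/L-o(1).\tag{3}$$

For $J\in\{Z,T,Z^+\}$, let $G_J$ be its gain in a generic block, and put
$$U_i(J)=\mathbb E\big[\ell(G_i+G_J)-\ell(G_J)\big].$$
Then $U_i(Z)=U$. Accounting for the active blocks gives
$$U_i(T)=U+p\,\mathbb E[\Psi(a_i)-\Psi(0)]\quad(i=1,2),\qquad U_3(Z^+)=U+\tfrac p2\,\mathbb E[\eta-\ell(b)+\ell(a)].\tag{4}$$

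The next lemma adapts standard properties of interactive discussion [3], [4], [7]. It is proved in the Appendix.

**Lemma 2.** (a) $B_1$ and $B_2$ are conditionally independent given $(A,F,\Omega)$.

(b) $\bar I(A;B_i|J)\le U_i(J)$ for $J\in\{Z,T,Z^+\}$ and every $i$.

For a function $V$ of the terminals' data, define
$$\Gamma(V)=\bar I(X;T|V)-\bar I(X;Z|V).$$
Both terms are finite, by the power constraint and the moment assumption.

**Lemma 3.** (a) $\Gamma(K)\ge p\,\mathbb E\Psi(0)$ and $\Gamma(K,B_1,B_2)\ge p\,\mathbb E\Psi(a_1+a_2)$.

(b) $\Gamma(\varnothing)\le p\,\mathbb E[\ell(e)-\ell(a)]-\bar I(X;Z^+|Z)$.

*Proof.* (a) Replace $Z$ by $T$ one block at a time. With $V_t=(V,F,\Omega,T^{t-1},Z_{t+1}^n)$, the differences telescope to
$$nL\,\Gamma(V)=\sum_{t=1}^n\big[I(X_t;T_t|V_t)-I(X_t;Z_t|V_t)\big].$$
An inactive block contributes zero. Given that block $t$ is active, its coin is independent of $X_t$, $O_t$ and the remaining part $V_t'$ of $V_t$. Its conditional contribution is therefore
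$$I(X_t;O_t(e_t)|V_t')-\tfrac12I(X_t;O_t(a_t)|V_t')-\tfrac12I(X_t;O_t(b_t)|V_t').$$
The Brownian motion of block $t$ is independent of $(X_t,V_t')$.

Now draw $t$ uniformly and include it in $V'_t$. Condition on block $t$ being active and on $(a_t,b_t)$. This does not change the law of $(t,X_t)$, so the zero estimate has error at most $LP=LD(0)$. Lemma 1(b) with $x=0$ gives the first claim.

For $V=(K,B_1,B_2)$, condition also on $(G_{1,t},G_{2,t})=(a_1,a_2)$, which is part of $V$. This again leaves the law of $(t,X_t)$ unchanged. A linear estimate from $Y_{1,t},Y_{2,t}$ has error at most $LD(a_1+a_2)$. Lemma 1(b) with $x=a_1+a_2$ gives the second claim.

(b) Since $Z^-$ is a degraded version of both $T$ and $Z$,
$$\Gamma(\varnothing)=\bar I(X;T|Z^-)-\bar I(X;Z|Z^-).$$
By memorylessness, the first term is at most $\frac1{nL}\sum_tI(X_t;T_t|Z_t^-,\Omega_t)$. Lemma 1(a), with $x=0$ and a uniform time index, bounds this by $p\,\mathbb E[\ell(e)-\ell(a)]$.

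For the second term, let $Z'$ be Eve's output with the coins of all active blocks reversed. The pair $(Z,Z')$ is equivalent to $(Z^-,Z^+)$. Also, $Z$ and $Z'$ are independent given $(X,Z^-,F,\Omega)$, since they use Brownian increments from disjoint sets of blocks. Thus
$$\bar I(X;Z^+|Z)=\bar I(X;Z'|Z,Z^-)\le\bar I(X;Z'|Z^-)=\bar I(X;Z|Z^-).$$
The last equality holds because reversing these coins preserves the joint law and leaves $(X,F,Z^-)$ unchanged. ∎

### C. Proof of Theorem 1

Fano's inequality gives $\bar H(K|B_i)=o(1)$. As $K$ is a function of $(A,F)$, for each $J\in\{Z,T\}$ we have
$$\bar I(A;B_i|J)=\bar H(K|J)+\bar I(A;B_i|J,K)-o(1).\tag{5}$$

*Step 1: receiver 3.* By (5), the chain rule, the degradedness of $Z$ with respect to $Z^+$, and Lemma 2(b),
$$\kappa-o(1)\le\bar I(A;B_3|Z)\le\bar I(X;Z^+|Z)+\bar I(A;B_3|Z^+)\le\bar I(X;Z^+|Z)+U_3(Z^+).$$
Combining this with Lemma 3(b) and (4) yields
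$$\Gamma(\varnothing)\le U-\kappa+p\,\mathbb E\big[\Psi(0)+\eta/2\big]+o(1).\tag{6}$$

*Step 2: receivers 1 and 2.* For $J\in\{T,Z\}$ we have $\bar I(K;J)=\bar I(X;J)-\bar I(X;J|K)$. Subtracting the two cases gives
$$\bar H(K|T)=\kappa-\Gamma(\varnothing)+\Gamma(K).\tag{7}$$
By Lemma 2(a), $B_1$ and $B_2$ are independent given $(A,J,K,F,\Omega)$. Together with (5) and Lemma 2(b), this gives
$$\bar I(A;B_1,B_2|J,K)\le\sum_{i=1}^2\bar I(A;B_i|J,K)\le U_1(J)+U_2(J)-2\bar H(K|J)+o(1).\tag{8}$$

Next, expand the finite quantity $\bar I(A;B_1,B_2,J|K)$ in two orders:
$$\bar I(X;J|K)+\bar I(A;B_1,B_2|J,K)=\bar I(A;B_1,B_2|K)+\bar I(X;J|K,B_1,B_2).$$
Subtract the case $J=Z$ from the case $J=T$, and use $\bar I(A;B_1,B_2|Z,K)\ge0$. This gives
$$\Gamma(K,B_1,B_2)-\Gamma(K)\le\bar I(A;B_1,B_2|T,K).$$
Applying (8) with $J=T$, and then (7), we obtain
$$2\kappa\le U_1(T)+U_2(T)+2\Gamma(\varnothing)-\Gamma(K)-\Gamma(K,B_1,B_2)+o(1).\tag{9}$$

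*Step 3: combination.* Substitute (4), (6) and Lemma 3(a) into (9):
$$4\kappa\le4U+p\,\mathbb E\big[\Psi(a_1)+\Psi(a_2)+\eta-\Psi(0)-\Psi(a_1+a_2)\big]+o(1)=4U-p\,\Xi+o(1).$$
The theorem follows from (3). ∎

**Remark 1.** The term $3/L$ pays only for disclosing the marks. It can be dropped for protocols whose transcript determines them, such as protocols that publish the honest receivers' states.

**Remark 2.** Take $\Omega$ to be Eve's gains alone. Then (5) and Lemma 2(b), with $J=Z$, give the bound $C_m\le U$ of [1] for general $\nu$ and every $m\ge2$.

## V. Lower Bound for the Key Generation Capacity

Alice sends i.i.d. $\mathcal N(0,P)$ symbols, and the terminals extract the key from the resulting source. In this section $Y_i$ and $Z$ denote the observations of terminal $i$ and of Eve.

### A. Key Extraction at Different Depths

The first lemma is standard; see [3], [4], [15], [16] and the Appendix.

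**Lemma 4.** Consider i.i.d. copies of $(V,Y_1,\dots,Y_{m-1},Z)$, where $V$ is finite-valued and known to Alice.

(a) If $0\le R<H(V|Z)$, there are maps $f_n$ into $\lfloor nR\rfloor$ bits with $H(f_n(V^n)|Z^n)=\lfloor nR\rfloor-o(1)$.

(b) The key rate $H(V|Z)-\max_iH(V|Y_i)$ per copy is achievable.

The next lemma lets each terminal use its own part of Alice's data.

**Lemma 5.** In an i.i.d. source, let Alice know a finite array of finite-valued variables $V_{\sigma,k}$, whose rows, indexed by $\sigma$, are conditionally independent given $Z$. For each terminal $i$, fix an initial segment of each row, and let $V^{(i)}$ collect these segments. Then the key rate
$$\min_i\big[H(V^{(i)}|Z)-H(V^{(i)}|Y_i)\big]$$
per copy is achievable.

*Proof.* Fix $\epsilon>0$ and take $n$ copies. Using Lemma 4(a), hash $V^n_{\sigma,k}$ to a string $W_{\sigma,k}$ of length
$$\lambda_{\sigma,k}=\Big\lfloor n\big(H(V_{\sigma,k}|Z,V_{\sigma,1:k-1})-\epsilon\big)^+\Big\rfloor,$$
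so that $H(W_{\sigma,k}|Z^n,V^n_{\sigma,1:k-1})=\lambda_{\sigma,k}-o(1)$. Let $W$ collect these strings. The chain rule and the independence of the rows give
$$H(W|Z^n)\ge\sum_{\sigma,k}\lambda_{\sigma,k}-o(1).$$

The entries selected by terminal $i$ determine their own hashes. Hence
$$H(W|Y_i^n)\le nH(V^{(i)}|Y_i)+\sum_{(\sigma,k)\text{ not selected}}\lambda_{\sigma,k}.$$
Because the selected entries form initial segments, their lengths sum to at least $n[H(V^{(i)}|Z)-O(\epsilon)]-O(1)$. Therefore, for every $i$,
$$H(W|Z^n)-H(W|Y_i^n)\ge n\big[H(V^{(i)}|Z)-H(V^{(i)}|Y_i)-O(\epsilon)\big]-O(1).$$
Apply Lemma 4(b) to i.i.d. copies of $(W,Y_1^n,\dots,Y_{m-1}^n,Z^n)$. Then let $n\to\infty$ and $\epsilon\to0$. ∎

### B. Layers Generated by Alice: Proof of (1)

Fix $0=w_0<w_1<\dots<w_j$. In each block, Alice privately simulates an observation process $O$ of her input. Let $V_k$ be a finite quantization of $O(w_k)$, for $k\in[1:j]$.

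A receiver with gain $h$ announces the smallest index $k(h)\in[0:j]$ that maximizes $r(h,w_k)$. Let $S$ be the vector of announced indices, and append it to every observation, including Eve's.

For each possible value $\sigma$ of $S$, put $V_{\sigma,k}=V_k$ if $S=\sigma$, and let $V_{\sigma,k}$ be blank otherwise. Given $S$, only one row is random, so Lemma 5 applies. Terminal $i$ selects the first $\sigma_i$ entries of row $\sigma$. Its term in Lemma 5 is
$$I(V_{1:k(G_i)};Y_i|S)-I(V_{1:k(G_i)};Z|S).\tag{10}$$

As the quantizers are refined, both terms converge to their finite unquantized values. The variable $O(w_k)$ is sufficient for the input among $O(w_1),\dots,O(w_k)$. Its mutual information with a channel output of gain $h$ is
$$L\big[\ell(w_k)+\ell(h)-\ell(w_k+h)\big].$$
Hence (10) tends to $L\,\mathbb E\max_kr(G,w_k)$ for every $i$.

The function $r(h,\cdot)$ is continuous and $r(h,0)=0$. Letting the grid increase to a dense subset of $[0,\infty)$, monotone convergence gives
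$$C_m\ge\mathbb E\sup_{w\ge0}r(G,w).$$
Finally, choose $w=G$. Then $\mathbb E\,r(G,G)=U-\mathbb E[\ell(2G)-\ell(G)]$, and $\ell(2h)-\ell(h)<\frac12$ for all $h$. Together with Remark 2, this proves (1). ∎

**Remark 3 (comparison with [1]).** Put $f_x(h)=h/(1+hx)$ and $\Delta_i=\mathbb P[G\ge h_i>G']$. For interference levels $P=I_0\ge\dots\ge I_s=0$, the rate in [1, Theorem 2], per real symbol, is
$$\frac1{2\ln2}\sum_{i=1}^s\int_{I_i}^{I_{i-1}}\Delta_i\big[f_x(h_i)-f_x(h_{i-1})\big]\,dx.\tag{11}$$
In our scheme,
$$r(h,w)=\frac1{2\ln2}\int_{D(w)}^P\big[f_x(h)-\mathbb Ef_x(G')\big]\,dx.$$
Choose $D(w)=I_i$ in state $i$, taking a limit if $I_i=0$. The resulting rate is (11) with the integrand replaced by
$$\mathbb E\big[\mathbf 1\{G\ge h_i>G'\}\,(f_x(G)-f_x(G'))\big],$$
which is at least as large. So our rate dominates (11) for every power allocation.

Moreover, (11) is at most $P\max_i(h_i-h_{i-1})/(8\ln2)$. It therefore tends to zero as the states fill a bounded interval, whereas our rate stays within half a bit of $U$.

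### C. Layers Generated by the Receivers: Proof of (2)

In each block, receiver $i$ announces $\min\{\lfloor jG_i\rfloor,j^2\}$, for a fixed integer $j$. Call the announced vector the *class* of the block. Within each class, rank the receivers by increasing announced value, breaking ties by index. Let $\hat Y_i$ be a finite quantization of $Y_i$.

Treat $n_0$ consecutive blocks as one source letter. In what follows, $X,Y_i,Z$ refer to this letter, and everything is conditioned on its public class sequence. Let $V_{\sigma,k}$ list the quantized outputs of the receiver of rank $k$ in the blocks of class $\sigma$, with blanks elsewhere.

By the Slepian–Wolf theorem [16], that receiver can publish an index $\Phi_{\sigma,k}$ of $H(V_{\sigma,k}|X)+o(n_0)$ bits. From this index and her inputs in class $\sigma$, Alice recovers $V_{\sigma,k}$ with error probability $o(1)$.

By Fano's inequality, $H(\Phi_{\sigma,k}|X)\ge H(V_{\sigma,k}|X)-o(n_0)$. The indices are conditionally independent given $X$, so their collection $\Phi$ satisfies
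$$I(\Phi;X)=o(n_0).\tag{12}$$

Apply Lemma 5 to Alice's estimates, with $\Phi$ appended to all observations. The rows are conditionally independent given Eve's view, because different classes involve disjoint blocks. In each row, terminal $i$ selects the entries up to and including its own. Replacing the estimates by the true values changes each entropy by $o(n_0)$, again by Fano's inequality.

Let $V$ be the selection of terminal $i$, and let $\Phi'$ be the indices of the unselected entries. Given $X$, the variable $\Phi$ is independent of $Z$, and $\Phi'$ is independent of $(V,Y_i)$. Also $H(V|X,\Phi)=o(n_0)$. Thus (12) gives
$$H(V|Z,\Phi)\ge I(V,\Phi;X|Z)-I(\Phi;X|Z)\ge I(\hat Y_i;X|Z)-o(n_0),$$
$$H(V|Y_i,\Phi)\le I(V,\Phi';X|Y_i)+o(n_0)\le I(V;X|Y_i)+o(n_0).$$

As the quantizers are refined, $I(\hat Y_i;X|Z)=I(\hat Y_i;X)-I(\hat Y_i;Z)$ tends to $n_0LU$. Let $\mathcal R$ be the set of receivers ranked no higher than $i$ in a generic block. By data processing,
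$$I(V;X|Y_i)\le n_0L\,\mathbb E\Big[\ell\Big(\sum_{i'\in\mathcal R}G_{i'}\Big)-\ell(G_i)\Big].$$
For each realization of the gains, $\mathcal R\subseteq\{i':G_{i'}\le G_i\}$ once $j$ is large. Let $n_0\to\infty$, then refine the quantizers, then let $j\to\infty$. Dominated convergence and symmetry give (2), which completes the proof of Theorem 2. ∎

## VI. Unbounded Fading and the High-Dynamic Range, High-SNR Regime

*Proof of Theorem 3.* Define
$$\phi(v)=\frac12\log\frac{(1+a_1v)(1+a_2v)}{1+(a_1+a_2)v}.$$
Then $\phi(D(g))=\ell(g+a_1)+\ell(g+a_2)-\ell(g+a_1+a_2)-\ell(g)$. It follows that $\Xi=\mathbb E[\xi-\eta]$, where
$$\xi=\frac{\phi(D(a))+\phi(D(b))}2-\phi\Big(\frac{D(a)+D(b)}2\Big).$$
We also have $0\le\eta\le\frac12\log(1+b/c)$.

At $a=a_1=a_2=h$ and $D(b)=0$, with $y=hD(h)$, the value of $\xi$ is
$$\xi_0(y)=\frac14\log\frac{(1+y)^4}{(1+2y)(1+y/2)^4}.$$
The numerator exceeds the denominator by $\frac12y^2+\frac12y^3-\frac1{16}y^4-\frac18y^5$. Hence $\xi_0(y)>0$ for $0<y\le1$, and $\xi_0(1)=\frac14\log\frac{256}{243}$.

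(a) Pick $h>0$ in the support of $\nu$, and put $y=hD(h)$. Let $\mathcal A$ be a small interval around $h$, and let $\mathcal B$ be a bounded interval of positive measure far to its right. By continuity, they can be chosen so that $\xi\ge\xi_0(y)/2$ throughout. Then take $\mathcal C=[c_0,\infty)$, with $c_0$ so large that $\eta\le\xi_0(y)/4$. This gives $p>0$ and $\Xi>0$, and Theorem 1 applies.

(b) Take $\mathcal A=\{h_0\}$, $\mathcal B=\{h_1\}$ and $\mathcal C=\{h_2\}$. As $Q\to\infty$, we have $h_0D(h_0)\to1$, $h_0D(h_1)\to0$ and $\eta\to0$. Thus $\Xi\to\xi_0(1)$, and Theorem 1 gives the claim.

(c) We have
$$0\le\ell(\Sigma)-\ell(G_1)\le\tfrac12\log(\Sigma/G_1)\le\tfrac12\log(m-1).$$
The receivers' exponents are almost surely distinct, so $\Sigma/G_1\to1$ almost surely. The claim follows from (2) by bounded convergence. ∎

In the regime of part (b), direct expansion gives
$$U=\frac12\sum_{i=1}^s\Delta_i\log\frac{h_i}{h_{i-1}}+\frac12\sum_{i=0}^s\delta_i^2+o(1).$$
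Theorem 2 thus reduces the $o(\log Q)$ uncertainty in [1] to half a bit. Theorem 3(b) shows that, for $m\ge4$, $s\ge2$ and large $L$, the distance to $U$ does not vanish.

**Example 1.** Let $P=1$, and let the gains $1$, $10^2$ and $10^4$ each have positive probability. Taking these as $\mathcal A$, $\mathcal B$ and $\mathcal C$ gives $\xi\approx0.0121$ and $\eta\approx0.0071$. Hence $C_4<C_2$ for large $L$.

## VII. Discussion, Open Questions and Future Directions

The deterministic model of [1] suggests that the size of the group does not affect the key rate. For Gaussian channels this holds to within half a bit, but it is not exact.

We have not determined the capacity itself for $m\ge3$. The loss certified by Theorem 1 is small, about $10^{-4}$ bit for three equiprobable states in Theorem 3(b), and we have not optimized it.

The converse uses three honest receivers, variation in Eve's gain, and either long blocks or published states. It remains open whether $U$ is achievable for $m=3$, for channels without fading, or for short blocks when the receivers conceal their states.

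## Appendix: Some Proofs

*Proof of Lemma 2.* We follow the protocol in time. All variables denote their values so far.

(a) Consider $I(B_1;(B_i)_{i\ge2}|A,F,\Omega)$, which is initially zero. A public message is a function of the conditioning and at most one of the two arguments, so it cannot increase this quantity. In a new block, $X_t$ is a function of the conditioning. Given $(X_t,\Omega_t)$, the new outputs are independent of each other and of the past. So the quantity stays zero.

(b) Let $B'=(A,(B_{i'})_{i'\ne i})$, and let $E$ collect $F$, $\Omega$ and $J$. The quantity $I(B';B_i|E)$ is initially zero, and public messages do not increase it.

In block $t$, the input $X_t$ is a function of $(B',E)$. Given $(X_t,\Omega_t)$, the new outputs and $J_t$ are independent of each other and of the past. The other terminals' new outputs can therefore be dropped from the first argument. In terms of the values of $B',B_i,E$ before the block, the quantity after it is
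$$I(B';B_i|E,J_t,\Omega_t)+I(B';Y_{i,t}|B_i,E,J_t,\Omega_t).$$
The first term is at most $I(B',J_t,\Omega_t;B_i|E)=I(B';B_i|E)$. The second is at most
$$I(B',B_i,E;Y_{i,t}|J_t,\Omega_t)=I(X_t;Y_{i,t}|J_t,\Omega_t).$$

Summing over blocks gives
$$nL\,\bar I(A;B_i|J)\le\sum_{t=1}^nI(X_t;Y_{i,t}|J_t,\Omega_t).$$
The pair $(\Omega_t,G_{i,t})$ is independent of $X_t$. Lemma 1(a), with $x=0$ and a uniform time index as $V$, bounds the sum by $nL\,U_i(J)$. ∎

*Proof of Lemma 4.* (a) We use the estimate of [15]. Let $f$ be a uniformly random map into $M=2^{\lfloor nR\rfloor}$ values. For $0<\tau\le1$, Jensen's inequality and $\ln(1+x)\le x^\tau/\tau$ give
$$\mathbb E_f\big[\log M-H(f(V^n)|Z^n)\big]\le\mathbb E\log\big(1+M\,P_{V^n|Z^n}(V^n|Z^n)\big)\le\frac{\big(2^{\tau R}\,\mathbb E\,P_{V|Z}(V|Z)^\tau\big)^n}{\tau\ln2}.$$
The base of the power equals $1$ at $\tau=0$, and its derivative there is $(R-H(V|Z))\ln2<0$. So the bound tends to zero for a small fixed $\tau$.

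(b) We may assume that the stated rate is positive. Take $f$ as above with $R=H(V|Z)-\epsilon$. Alice publishes the first $\lceil n(\max_iH(V|Y_i)+\epsilon)\rceil$ bits of $f(V^n)$ and keeps the rest as the key.

By random binning [16], every terminal recovers $V^n$ with vanishing error probability, averaged over $f$. Some choice of $f$ therefore makes both this error and the entropy deficit in (a) vanish. That deficit bounds both the leakage of the key and its shortfall from full entropy. ∎

## References

[1] M. Jafari Siavoshani, S. Mishra, C. Fragouli, and S. N. Diggavi, "Group secret key agreement over state-dependent wireless broadcast channels," arXiv:1604.02380, 2016. Journal version: "Multi-party secret key agreement over state-dependent wireless broadcast channels," *IEEE Trans. Inf. Forensics Security*, 2017.

[2] M. Jafari Siavoshani, C. Fragouli, S. N. Diggavi, U. Pulleti, and K. Argyraki, "Group secret key generation over broadcast erasure channels," *Asilomar Conf. Signals, Systems and Computers*, 2010.

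[3] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, 1993.

[4] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part I: Secret sharing," *IEEE Trans. Inf. Theory*, 1993.

[5] T. F. Wong, M. Bloch, and J. M. Shea, "Secret sharing over fast-fading MIMO wiretap channels," arXiv:0812.2719.

[6] I. Csiszár and P. Narayan, "Secrecy capacities for multiterminal channel models," *IEEE Trans. Inf. Theory*, 2008.

[7] A. Gohari and V. Anantharam, "Information-theoretic key agreement of multiple terminals, Parts I and II," *IEEE Trans. Inf. Theory*, 2010.

[8] A. Gohari, O. Günlü, and G. Kramer, "Coding for positive rate in the source model key agreement problem," arXiv:1709.05174.

[9] A. Gohari and G. Kramer, "Dependence balance and capacity bounds for multiterminal communication and wiretap channels," arXiv:2009.14814.

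[10] L. Ozarow, "On a source-coding problem with two channels and three receivers," *Bell Syst. Tech. J.*, 1980.

[11] M. H. M. Costa, "A new entropy power inequality," *IEEE Trans. Inf. Theory*, 1985.

[12] R. Liu, T. Liu, H. V. Poor, and S. Shamai, "A vector generalization of Costa's entropy-power inequality with applications," *IEEE Trans. Inf. Theory*, 2010.

[13] X. Tang, R. Liu, P. Spasojević, and H. V. Poor, "A broadcast approach to secret key generation over slow fading channels," arXiv:1103.3113.

[14] A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, 2011.

[15] M. Hayashi, "Exponential decreasing rate of leaked information in universal random privacy amplification," *IEEE Trans. Inf. Theory*, 2011.

[16] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, 1973.
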